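# ON THE ASYMPTOTIC GLOBAL OPTIMALITY OF INTERIOR LOCAL MINIMIZERS IN PLANAR INVERSE COEFFICIENT PROBLEMS FOR ELLIPTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification of the leading coefficient $c(u)$ of a planar obstacle problem by $H^1$-regularized output least squares with box constraints is considered. The load is fixed, bounded and nonzero almost everywhere, and the exact data are attainable. For a class of laws $c$ containing $e^u$ and $u^\kappa$ with $|\kappa|\ge2$, it is shown that *every* local minimizer with inactive box constraints becomes globally optimal as the regularization parameter $\alpha$ and the noise level $\delta$ vanish. This means that its objective value tends to zero and its state tends uniformly to the exact state. No norm bound, closeness to the exact coefficient, strict complementarity or regularity of the free boundary is assumed. For $\kappa>2$, Dirichlet conditions, a Hölder continuous exact coefficient and $\delta^2/\alpha\to0$, all such minimizers also identify the coefficient, in the weak-$*$ sense, outside the coincidence set. An example with mixed boundary conditions shows that spurious local minimizers can persist if the box constraints are active.

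**Key words.** Parameter identification, variational inequality, local minimizers, second order conditions, H-convergence

**AMS subject classifications.** 35R30, 35B27, 49J40, 49K20, 90C26

## 1. Introduction.

Models of contact and lubrication lead to variational inequalities (VIs) whose leading coefficient has to be inferred from measurements of the state. Hintermüller [14, 15] treats this task by regularized output least squares. He derives C-stationarity conditions and computes stationary points by an active set Newton method. In the tests of [15] the method starts far from the exact coefficient, reconstructs it, and ends with the box constraints inactive.

Existing theory does not explain why the point found should be the right one. There are three difficulties.

(i) Regularization theory [9] concerns global minimizers, but the objective is nonconvex.

(ii) A local minimizer cannot be compared with the exact coefficient. Its $H^1$-norm is only known to be $O(\alpha^{-1/2})$, so it may develop microstructure as $\alpha\to0$.

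(iii) The parameter-to-state map has kinks. These invalidate second order conditions in directions which move the coincidence set.

In this paper we show that, in the plane and under an explicit condition on the coefficient law, a local minimizer can remain bad as $\alpha,\delta\to0$ only by touching the box constraints. The results include the linear diffusion equation with a positive source. We do not know of an earlier statement of this kind even in that case. The law $c(u)=u^3$ of [15] is covered, but a load which depends on $u$ is not.

For obstacle problems controlled through the source, sufficient conditions for local or global optimality are given in [1, 7, 19, 21]. They involve sign or size conditions on the data or the multipliers. For control in the coefficients, first order conditions are derived in [14, 15, 24], and identifiability and iterative methods are studied in [16]. For equations, spurious minimizers can be excluded on sufficiently small parameter sets [6] or avoided by a convex energy functional [18]. A globalized solver for discretized problems with exact data is given in [12]. The stability estimates of [2, 5] require a priori bounds on the coefficient.

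Several ideas are borrowed. Testing optimality with layered perturbations goes back to Lurie [20]. We use the H-convergence of Murat and Tartar [22] and an iteration over scales in the manner of Avellaneda and Lin [4]. There are two new ingredients. The first is an exact correction of perturbations which freezes the state near the coincidence set, with constants that are uniform over measurable coefficients. The second is that microstructure is unstable under slow multiplicative modulations of the coefficient.

The results are stated in section 2. Section 3 derives the optimality conditions. Sections 4 and 5 treat the convergence of the states and of the coefficients, respectively. Section 6 contains two examples.

## 2. Model problem and main results.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Let $\Gamma$ be $\partial\Omega$ or a nonempty finite union of nondegenerate closed boundary arcs. Put
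$$V=\{v\in H^1(\Omega):v|_\Gamma=0\},\qquad K=\{v\in V:v\ge0\},\qquad \mathcal X=H^1(\Omega)\cap L^\infty(\Omega).$$
The setting of [15] is $\Gamma=\partial\Omega$. Throughout we assume
$$f\in L^\infty(\Omega),\quad f\ne0\text{ a.e.},\qquad c\in C^\infty([\epsilon_l,\epsilon_u]),\quad c>0,\quad c'\neq0\text{ everywhere},$$
where $0<\epsilon_l<\epsilon_u$. With $\|\cdot\|$ and $(\cdot,\cdot)$ referring to $L^2$, the problem reads

$$
\begin{aligned}
&\text{minimize } J(u):=\tfrac12\|y-y_m\|^2+\tfrac\alpha2\|u\|_{H^1}^2\\
&\text{subject to } u\in U_{\rm ad}:=\{u\in H^1(\Omega):\epsilon_l\le u\le\epsilon_u\},\\
&\qquad y\in K,\quad (c(u)\nabla y,\nabla(v-y))\ge(f,v-y)\quad\forall v\in K.
\end{aligned}\tag{P}
$$

The solution of the VI is denoted by $y(u)$. We fix an exact parameter $u^\dagger\in U_{\rm ad}$ and assume
$$y^\dagger=y(u^\dagger),\qquad\|y_m-y^\dagger\|\le\delta\le1,\qquad0<\alpha\le1.$$
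We write $a^\dagger=c(u^\dagger)$ and $\mathcal I^\dagger=\{x\in\Omega:y^\dagger(x)>0\}$. The state does not see the coefficient outside $\mathcal I^\dagger$. Generic constants $C$ do not depend on $\alpha$, $y_m$ or $u$.

We call $u$ an *interior local minimizer* if it minimizes $J$ locally with respect to the norm of $\mathcal X$ and
$$\epsilon_l<\operatorname{ess\,inf}u\le\operatorname{ess\,sup}u<\epsilon_u.$$
The neighborhood and the distance to the bounds may be arbitrarily small. Local minimizers in $H^1$ are also local minimizers in $\mathcal X$.

Let $g=c/c'$. We use two conditions on $[\epsilon_l,\epsilon_u]$.

**(H1)** There is a smooth $G$ with $G'\ge2g'^2+gg''$ and $|G|<|g|$.

**(H2)** $2g'^2+gg''<g'$.

Taking $G=g-t$ with a small constant $t$ of the sign of $g$ shows that (H2) implies (H1), and that (H1) holds for $c=e^u$. For $c=u^\kappa$, the choice $G=2\kappa^{-2}(u-2\epsilon_l\epsilon_u/(\epsilon_l+\epsilon_u))$ gives (H1) whenever
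$$|\kappa|>2\,\frac{\epsilon_u-\epsilon_l}{\epsilon_u+\epsilon_l}.$$
This covers $|\kappa|\ge2$ with arbitrary bounds, and $c(u)=u$ with $\epsilon_u<3\epsilon_l$. Condition (H2) holds for $\kappa>2$.

Below, $u_k$ is an arbitrary interior local minimizer of the objective $J_k$ with parameter $\alpha_k$ and noise level $\delta_k$, and $y_k=y(u_k)$.

**Theorem 2.1.** *Let $\alpha_k,\delta_k\to0$. Assume (H1) or $\alpha_k\|u_k\|_{H^1}^2\to0$. Then*
$$J_k(u_k)\to0\qquad\text{and}\qquad y_k\to y^\dagger\ \text{ uniformly in }\Omega.$$
*If $\{u_k\}$ is bounded in $H^1(\Omega)$, then also $u_k\to u^\dagger$ in $L^2(\mathcal I^\dagger)$.*

If $u^\dagger$ is locally Hölder continuous, then $y^\dagger\in C^1(\mathcal I^\dagger)$. By Lemma A.1, the open set $\mathcal O=\{x\in\mathcal I^\dagger:\nabla y^\dagger(x)\ne0\}$ then has full measure in $\mathcal I^\dagger$.

**Theorem 2.2.** *Assume (H1), let $u^\dagger$ be locally Hölder continuous, and let $S\subset\mathcal O$ be compact. There are $C,\alpha_0>0$ such that, for $\delta^2\le\alpha\le\alpha_0$, every interior local minimizer satisfies*
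$$\|y(u)-y^\dagger\|_{L^\infty(S)}\le C\alpha^{1/4}.$$

**Theorem 2.3.** *Assume (H2) and $\Gamma=\partial\Omega$, and let $u^\dagger$ be locally Hölder continuous. If $\alpha_k\to0$ and $\delta_k^2/\alpha_k\to0$, then*
$$y_k\to y^\dagger\ \text{ strongly in }H_0^1(\Omega),\qquad c(u_k)\overset{*}{\rightharpoonup}c(u^\dagger)\ \text{ in }L^\infty(\mathcal I^\dagger).$$

Besides standard interior elliptic estimates [10], we use the following facts.

**(F1)** The state $y=y(u)$ satisfies $(c(u)\nabla y,\nabla v)=(f+\lambda,v)$ for all $v\in V$, with $0\le\lambda\le f^-$ and $\lambda y=0$. It depends Lipschitz continuously on the load in $V^*$ [17, 23]. Moreover, there is $r>2$, uniform over measurable $a$ with fixed positive bounds, such that the solution $v\in V$ of $(a\nabla v,\nabla q)=(F,\nabla q)+(h,q)$, $q\in V$, obeys $\|v\|_{W^{1,r}}\le C(\|F\|_{L^r}+\|h\|)$ [11]. In particular, all states are uniformly bounded in $W^{1,r}(\Omega)\subset C^{0,1-2/r}(\bar\Omega)$.

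**(F2)** Every sequence of coefficients $a_k$ with fixed positive bounds has a subsequence with an H-limit [22]. This is a symmetric matrix field $A$ with the same bounds and the following property. Let $E_k\rightharpoonup E$ in $L^2_{\rm loc}$, with $\operatorname{curl}E_k$ and $\operatorname{div}(a_kE_k)$ precompact in $H^{-1}_{\rm loc}$. Then $a_kE_k\rightharpoonup AE$. Further, $a_kE_k\cdot\nabla v_k\to AE\cdot\nabla v$ in distributions whenever $v_k\rightharpoonup v$ in $H^1_{\rm loc}$.

**(F3)** Let $\operatorname{div}(A\nabla v)=0$ in the unit disc or in the plane, with $A$ symmetric, bounded and uniformly elliptic. Define the stream function by $\nabla\tilde v=(A\nabla v)^\perp$. Then $v+i\tilde v=H\circ\chi$, where $H$ is holomorphic and $\chi$ is a $k_0$-quasiconformal homeomorphism of the domain onto itself which fixes $0$. The number $k_0$ depends only on the bounds for $A$. In the disc, $\chi^{\pm1}$ are $1/k_0$-Hölder continuous with constant $16$. In the plane, they grow at most polynomially. If $v$ is nonconstant, then $\nabla v\ne0$ a.e. See [3].

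## 3. Optimality conditions without strict complementarity.

In this section $u$ is an interior local minimizer, $a=c(u)$, $y=y(u)$ and $d=y_m-y$. The function $g$ and its derivatives are evaluated at $u$.

### 3.1. First and second order conditions.

Let $\mathcal Z$ consist of those $z\in V\cap L^\infty(\Omega)$ which vanish on $\{y\le\tau\}$ for some $\tau>0$. For $(\theta,z)\in\mathcal X\times V$ define $T(\theta,z)\in V^*$ and $R(\theta)$ by
$$\langle T(\theta,z),q\rangle=\int a(\nabla z+\theta\nabla y)\cdot\nabla q,\qquad R(\theta)=\|g\theta\|_{H^1}^2+(u,g(g'-1)\theta^2)_{H^1}.$$

**Lemma 3.1.** *There is $p\in V$ with $\|p\|_V\le C\|d\|$ and*
$$(a\nabla p,\nabla z)=(d,z)\quad\forall z\in\mathcal Z,\tag{3.1}$$
$$\alpha(u,h)_{H^1}+\int h\,c'(u)\nabla y\cdot\nabla p=0\quad\forall h\in\mathcal X.\tag{3.2}$$
*Moreover, for all $(\theta,z)\in\mathcal X\times\mathcal Z$ with $T(\theta,z)=0$,*
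$$Q(\theta,z):=\|z\|^2+2\int\theta a\nabla z\cdot\nabla p+\alpha R(\theta)\ge0.\tag{3.3}$$

*Proof.* Given $(\theta,z),(\theta_2,z_2)\in\mathcal X\times\mathcal Z$ and small $|s|$, set
$$u_s=c^{-1}\big(a(1+s\theta+s^2\theta_2)\big),\qquad y_s=y+sz+s^2z_2.$$
The curve $u_s$ is feasible and smooth in $\mathcal X$, with
$$u_s=u+sg\theta+s^2\big(g\theta_2+\tfrac12g(g'-1)\theta^2\big)+O(s^3).$$
Further, $y_s\ge0$ and $\lambda y_s=0$. Thus $y_s$ solves the VI with parameter $u_s$ and load $f+e_s$, where
$$e_s=sT(\theta,z)+s^2\big(T(\theta_2,z_2)+b\big)+O(s^3),\qquad\langle b,q\rangle=\int\theta a\nabla z\cdot\nabla q.$$
By (F1), $\|y(u_s)-y_s\|_V\le C\|e_s\|_{V^*}$.

Put $\mathcal L(\theta,z)=\alpha(u,g\theta)_{H^1}-(d,z)$. Minimality for both signs of $s$ gives $|\mathcal L(\theta,z)|\le C\|d\|\,\|T(\theta,z)\|_{V^*}$. By the Hahn–Banach theorem, $\mathcal L=-\langle T(\cdot),p\rangle$ for some $p$ with the asserted bound. This is (3.1)–(3.2).

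If $T(\theta,z)=0$, the terms of order $s^2$ give
$$0\le\tfrac12\|z\|^2+\tfrac\alpha2R(\theta)-\langle T(\theta_2,z_2),p\rangle+C\|T(\theta_2,z_2)+b\|_{V^*}.$$
Hence (3.3) follows once $b$ is shown to lie in the closure of $T(\mathcal X\times\mathcal Z)$. For $\phi=(y-\tau)^+$ and $w\in\mathcal X$, the product rule yields
$$\langle T(-2\phi w,\phi^2w),q\rangle=\int a\phi^2\nabla w\cdot\nabla q.\tag{3.4}$$
Let $q\in V$ annihilate $T(\mathcal X\times\mathcal Z)$. Taking for $w$ the truncations of $q$, we find $\nabla q=0$ a.e. in $\{y>0\}$. Thus $\langle b,q\rangle=0$, which completes the proof. □

Choosing $h=u$ in (3.2), we note that
$$\alpha\|u\|_{H^1}^2\le C\|d\|\le C.\tag{3.5}$$
Consequently the quadratic form $Q$ is bounded on $\mathcal X\times V$, uniformly in $u$ and $\alpha$.

### 3.2. Localization.

The directions in (3.3) must leave the state exactly unchanged near the coincidence set. The identity (3.4) supplies many such directions. Let $B_{2\rho}=B_{2\rho}(x_0)\subset\Omega$, with $y\ge2\tau>0$ on this disc. Constants may now depend on $\rho$ and $\tau$.

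**Lemma 3.2.** *Let $\theta\in\mathcal X$, and let $z\in V$ and $F\in L^\infty(\Omega)^2$ vanish outside $B_\rho$. If $\langle T(\theta,z),q\rangle=(F,\nabla q)$ for all $q\in V$, then*
$$Q(\theta,z)\ge-C\|F\|_\infty\big(\|\theta\|_{\mathcal X}+\|z\|_V+\|F\|_\infty\big).$$

*Proof.* Let $\phi=(y-\tau)^+$. For $0<\varepsilon\le1$ let $w\in H^1(\Omega)$, with zero mean on $B_{2\rho}$, solve
$$(a(\phi^2+\varepsilon)\nabla w,\nabla q)=(F,\nabla q)\quad\forall q\in H^1(\Omega).$$
Since $\phi\ge\tau$ on $B_{2\rho}$, we have $\int(\phi^2+\varepsilon)|\nabla w|^2\le C\|F\|_\infty^2$. Poincaré's inequality and the local boundedness estimate give $|w|\le M:=C\|F\|_\infty$ on $B_\rho$. Testing with $(\pm w-M)^+$ extends this bound to $\Omega$.

Therefore $(-2\phi w,\phi^2w)$ is bounded by $C\|F\|_\infty$ in $\mathcal X\times V$, and $\varepsilon\nabla w\to0$ in $L^2$ as $\varepsilon\to0$. By (3.4), a weak limit $(\theta_1,z_1)$ of these pairs satisfies $T(\theta_1,z_1)=T(\theta,z)$. The function $z-z_1$ vanishes on $\{y\le\tau\}$, and it is bounded by (F1). Thus $Q(\theta-\theta_1,z-z_1)\ge0$. The assertion follows from the uniform boundedness of $Q$. □

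We now extend $a$ by $1$ to $\mathbb R^2$ and take the norm $\|z\|$ in $Q$ over $\mathbb R^2$. Up to a small error, the next result bounds the Morse index on every small disc by a fixed number.

**Proposition 3.3.** *There is an integer $N$, depending only on the bounds for $c$, with the following property. If $\ell\le\rho/4$, every $N$-dimensional subspace of $C_c^\infty(B_\ell(x_0))$ contains some $\theta\ne0$ for which*
$$\operatorname{div}\big(a(\nabla z+\theta\nabla y)\big)=0\quad\text{in }\mathbb R^2$$
*has a solution with*
$$\|\nabla z\|+\sup_{|x-x_0|\ge2\ell}\Big(\frac{|x-x_0|}{\ell}\Big)^5|z(x)|\le C\|\theta\nabla y\|,\qquad Q(\theta,z)\ge-C\ell^5\|\theta\|_{\mathcal X}^2.$$

*Proof.* For each $\theta$ there is a finite energy solution $z$, unique up to a constant, and $\|\nabla z\|\le C\|\theta\nabla y\|$. Define $\tilde z$ by $\nabla\tilde z=a(\nabla z+\theta\nabla y)^\perp$, and put
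$$W(\zeta)=(z+i\tilde z)(x_0+\ell/\zeta),\qquad0<|\zeta|<1.$$
Near $0$ this function is holomorphic with finite energy, so the singularity is removable. We normalize $W(0)=0$. Fix an integer $n\ge5k_0$ and let $N=2n+1$. The conditions $W'(0)=\dots=W^{(n)}(0)=0$ are real-linear in $\theta$, so they hold for some $\theta\ne0$ in the subspace.

In the factorization $W=H\circ\chi$ of (F3), comparison of local degrees shows that $H$ vanishes to order at least $n+1$ at $0$. A change of variables gives $\|H'\|_{L^2}\le C\|\theta\nabla y\|$. The Schwarz lemma and the Hölder bounds for $\chi^{\pm1}$ now yield $|W(\zeta)|\le C\|\theta\nabla y\|\,|\zeta|^5$ for $|\zeta|\le1/2$. This is the decay estimate, for $z$ as well as for $\tilde z$.

Let $\eta\in C_c^\infty(B_\rho)$ satisfy $0\le\eta\le1$ and $\eta=1$ on $B_{\rho/2}$. Then
$$a\nabla(\eta z)+\theta a\nabla y=F-\nabla^\perp(\eta\tilde z),\qquad F=az\nabla\eta+\tilde z\nabla^\perp\eta,$$
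and $\|F\|_\infty\le C\ell^5\|\theta\|_{\mathcal X}$. Since $Q(\theta,z)\ge Q(\theta,\eta z)$, Lemma 3.2 completes the proof. □

## 4. Convergence of the states.

### 4.1. Instability of microstructure.

For a scale $\ell$ and a number $\mu\ge\ell^2$ set
$$U(x)=u(x_0+\ell x),\quad Y(x)=\frac{y(x_0+\ell x)-\bar y}{\ell},\quad P(x)=\frac{p(x_0+\ell x)-\bar p}{\ell\mu},\quad\beta=\frac{\alpha}{\ell^2\mu}.$$
Here $\bar y,\bar p$ are the means over $B_\ell(x_0)$. We again write $a$ for the rescaled coefficient. On $B_{\rho/\ell}$ we have
$$-\operatorname{div}(a\nabla Y)=\ell f,\qquad-\operatorname{div}(a\nabla P)=\frac\ell\mu\,d,\qquad\beta(\Delta U-\ell^2U)=c'(U)\nabla Y\cdot\nabla P,\tag{4.1}$$
with $f$ and $d$ evaluated at $x_0+\ell x$.

Proposition 3.3 takes the following form. For fixed $L$ and small $\ell$, every $N$-dimensional subspace of $C_c^\infty(B_L)$ contains $\theta\ne0$ such that, for some $Z$,
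$$\operatorname{div}\big(a(\nabla Z+\theta\nabla Y)\big)=0,\qquad\|\nabla Z\|+\sup_{|x|\ge2L}|x|^5|Z|\le C_L\|\theta\nabla Y\|,\tag{4.2}$$
$$\|Z\|^2+2\int\theta a\nabla Z\cdot\nabla P+\beta R_\ell(\theta)\ge-C_L\,\ell\,\|\theta\|_{\mathcal X}^2.\tag{4.3}$$
The form $R_\ell$ is defined like $R$, with $U$ in place of $u$ and with the inner product $\int\nabla v\cdot\nabla w+\ell^2vw$.

**Proposition 4.1.** *Consider a sequence of such rescalings with fixed $\rho,\tau$ and with $\ell_k\to0$, $\beta_k\to0$. Let $Y_k\to Y$ and $P_k\to P$ in $L^2_{\rm loc}(B_1)$, and let $\ell_kd_k/\mu_k$ be bounded in $L^2(B_1)$. Assume (H1) or $\beta_k\int_{B_1}|\nabla U_k|^2\to0$. Then*
$$|\nabla Y|\,|\nabla P|=0\quad\text{a.e. in }B_1.$$

*Proof.* By Caccioppoli's inequality, $Y_k$ and $P_k$ are bounded in $H^1_{\rm loc}(B_1)$. Let $A$ be the H-limit of a subsequence of $a_k$. We write $\langle E,E'\rangle_A=AE\cdot E'$, with associated norm $|\cdot|_A$.

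*Step 1: the regularization term.* Let $\theta\in C_c^\infty(B_1)$. Testing the third equation of (4.1) with $\theta^2U_k$ shows that $\beta_k\int\theta^2|\nabla U_k|^2$ is bounded. Testing with $\theta^2\gamma(U_k)$, for smooth $\gamma$, then gives
$$\beta_k\int\theta^2\gamma'(U_k)|\nabla U_k|^2=-\int\theta^2\frac\gamma g(U_k)\,a_k\nabla Y_k\cdot\nabla P_k+o(1).\tag{4.4}$$
Likewise, expanding $R_\ell$ gives
$$\beta_kR_{\ell_k}(\theta)=\beta_k\int\theta^2(2g'^2+gg''-g')(U_k)|\nabla U_k|^2+o(1).$$

Assume (H1) and put $\nu=\max|G/g|<1$. With $\gamma=G-g$ we obtain
$$\beta_kR_{\ell_k}(\theta)\le\int\theta^2a_k\big(\nabla Y_k\cdot\nabla P_k+\nu|\nabla Y_k||\nabla P_k|\big)+o(1).$$
Estimate the last product by $\frac12(t|\nabla Y_k|^2+t^{-1}|\nabla P_k|^2)$, with a smooth positive function $t$. Apply (F2), and then minimize over $t$. The result is
$$\limsup_k\beta_kR_{\ell_k}(\theta)\le\int\theta^2m,\qquad m:=\langle\nabla Y,\nabla P\rangle_A+\nu|\nabla Y|_A|\nabla P|_A.\tag{4.5}$$
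Under the alternative hypothesis the left side is zero, and (4.4) with $\gamma=g$ gives $\langle\nabla Y,\nabla P\rangle_A=0$. So (4.5) holds with $\nu=0$.

*Step 2: the limit inequality.* Fix an $N$-dimensional subspace of $C_c^\infty(B_1)$. Choose in it normalized $\theta_k$ satisfying (4.2)–(4.3). Along a subsequence, $\theta_k\to\theta\ne0$ and $\nabla Z_k\rightharpoonup\nabla Z$. By the decay estimate, $Z_k\to Z$ in $L^2(\mathbb R^2)$. Apply (F2) to $\nabla Z_k+\theta_k\nabla Y_k$ and to $\nabla P_k$. This gives
$$\operatorname{div}\big(A(\nabla Z+\theta\nabla Y)\big)=0,\qquad\|Z\|^2+2\int\theta\langle\nabla Z,\nabla P\rangle_A+\int\theta^2m\ge0.\tag{4.6}$$
The bounds in (4.2) persist with right side $C\|\theta\|_\infty$, as long as the supports lie in a fixed compact subset of $B_1$.

*Step 3: layered perturbations.* Suppose that the assertion fails. For $\xi\ne0$ put
$$b_\xi=\frac{\langle\nabla Y,\xi\rangle_A}{|\xi|_A^2},\qquad m_\xi=m-2b_\xi\langle\xi,\nabla P\rangle_A.$$
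Pointwise,
$$\max_\xi\,2b_\xi\langle\xi,\nabla P\rangle_A=\langle\nabla Y,\nabla P\rangle_A+|\nabla Y|_A|\nabla P|_A.$$
Since $\nu<1$, there is a rational $\xi$ with $m_\xi<0$ on a set of positive measure. Choose $\chi_1,\dots,\chi_N\in C_c^\infty(B_1)$ with disjoint supports and $\int\chi_i^2m_\xi<0$.

Apply Step 2 to the span of the functions $\chi_i\cos(\omega\xi\cdot x)$. We obtain $\theta_\omega=\chi_\omega\cos(\omega\xi\cdot x)$ and $Z_\omega$. After normalization, $\chi_\omega\to\chi$ along a sequence $\omega\to\infty$, with $\int\chi^2m_\xi<0$.

Approximating the amplitudes by smooth functions shows that $\theta_\omega b_\xi\xi$ is within $o(1)$ of a gradient in $L^2(\mathbb R^2)$. In the same way $\theta_\omega A(\nabla Y-b_\xi\xi)$, which is orthogonal to $\xi$, is within $o(1)$ of a divergence-free field. Put $E_\omega=\nabla Z_\omega+\theta_\omega b_\xi\xi$. Up to errors $o(1)$, the field $E_\omega$ is a gradient and $AE_\omega$ is divergence-free. Hence $E_\omega\to0$ in $L^2$.

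In particular $\nabla Z_\omega\rightharpoonup0$, and the decay estimate gives $\|Z_\omega\|\to0$. In the limit, (4.6) becomes $\frac12\int\chi^2m_\xi\ge0$, a contradiction. □

### 4.2. Proof of Theorem 2.1.

It suffices to argue along subsequences. We may assume that $y_k\to y$ uniformly, $p_k\rightharpoonup p$ in $V$, $\lambda_k\overset*\rightharpoonup\lambda\ge0$ in $L^\infty$, and that $c(u_k)$ has an H-limit $A$. Put $\mathcal I=\{x\in\Omega:y(x)>0\}$. Then $\lambda y=0$ and
$$-\operatorname{div}(A\nabla y)=f+\lambda\ \text{ in }\Omega,\qquad-\operatorname{div}(A\nabla p)=y^\dagger-y\ \text{ in }\mathcal I.\tag{4.7}$$

Let $x_0\in\mathcal I$ be an $L^2$-Lebesgue point of $\nabla y$ and $\nabla p$. Take $\mu_k=1$, and let $\ell_k\to0$ so slowly that
$$\alpha_k+\|y_k-y\|+\|p_k-p\|=o(\ell_k^2).$$
If (H1) is not assumed, require also $\alpha_k\|u_k\|_{H^1}^2=o(\ell_k^2)$. Then $Y_k\to\nabla y(x_0)\cdot x$ and $P_k\to\nabla p(x_0)\cdot x$ in $L^2(B_1)$, and Proposition 4.1 applies. Thus $|\nabla y||\nabla p|=0$ a.e. in $\mathcal I$.

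Since $f\ne0$ a.e., Lemma A.1 gives $\nabla y\ne0$ a.e. in $\mathcal I$. Hence $\nabla p=0$ there, and (4.7) yields $y=y^\dagger$ in $\mathcal I$. The same lemma gives $f=-\lambda\le0$ a.e. in $\{y=0\}$. The function $w=y^\dagger-y\in V$ vanishes on $\mathcal I$ and equals $y^\dagger$ elsewhere. Therefore
$$\int a^\dagger|\nabla w|^2=(a^\dagger\nabla y^\dagger,\nabla w)=\int_{\{y=0\}}fy^\dagger\le0.$$
So $y=y^\dagger$ and $\|d_k\|\to0$. By (3.5), $J_k(u_k)\to0$. We also record that $\|p_k\|_V\to0$.

If $\{u_k\}$ is bounded in $H^1$, Lemma B.1 gives $\int|c(u_k)-a^\dagger||\nabla y^\dagger|^2\to0$. As $\nabla y^\dagger\ne0$ a.e. in $\mathcal I^\dagger$, the last assertion follows. □

### 4.3. Proof of Theorem 2.2.

Let $e_0=\min_S|\nabla y^\dagger|>0$. By Theorem 2.1, one pair $\rho,\tau$ serves for all $x_0\in S$ and all interior local minimizers once $\alpha$ is small. Consider the property
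$$\sup_{B_\ell(x_0)}|y-y^\dagger|\le\tfrac12e_0\ell,\qquad\frac1{|B_\ell|}\int_{B_\ell(x_0)}|\nabla p|^2\le\ell^4.\tag{4.8}$$
We claim that there are $\ell_*>0$ and $\Lambda\ge2$ such that (4.8) at scale $\ell$ implies (4.8) at scale $\ell/2$, whenever $x_0\in S$ and $\Lambda\alpha^{1/4}\le\ell\le\ell_*$.

Otherwise there are counterexamples with centers $x_k\to\bar x\in S$, $\ell_k\to0$ and $\alpha_k/\ell_k^4\to0$. Rescale with $\mu_k=\ell_k^2$, so that $\beta_k\to0$. Put
$$D_k(x)=\ell_k^{-1}(y^\dagger-y_k)(x_k+\ell_kx).$$
The right side of the equation for $P_k$ differs from $D_k$ by at most $\delta_k/\ell_k^2\to0$ in $L^2$. Along a subsequence, $P_k\rightharpoonup P$ in $H^1(B_1)$, and $Y_k\to Y$ and $D_k\to D$ locally uniformly. Here
$$D=\nabla y^\dagger(\bar x)\cdot x-Y+\text{const},\qquad|D|\le e_0/2,$$
so $Y$ is nonconstant. With an H-limit $A$ we have $\operatorname{div}(A\nabla Y)=0$ and $-\operatorname{div}(A\nabla P)=D$.

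By (F3) and Proposition 4.1, $\nabla P=0$. Hence $D=0$, and Caccioppoli's inequality gives $\nabla P_k\to0$ in $L^2(B_{1/2})$. Thus (4.8) holds at scale $\ell_k/2$ for large $k$, which proves the claim.

By section 4.2, (4.8) holds at scale $\ell_*$ if $\alpha$ is small. Iterating down to a scale in $[\Lambda\alpha^{1/4}/2,\Lambda\alpha^{1/4})$, we obtain
$$\sup_B|y-y^\dagger|\le C\alpha^{1/4},\qquad\frac1{|B|}\int_B|\nabla p|^2\le C\alpha\qquad\text{for }B=B_{\alpha^{1/4}}(x_0),\ x_0\in S.\tag{4.9}$$
This proves the theorem. □

## 5. Identification of the coefficient.

In view of (4.9) and Lemma B.1, the gradients converge strongly if $\|\nabla u\|_{L^2(S)}=o(\alpha^{-1/4})$. This requires a further argument at the scale $\alpha^{1/4}$, where misfit and regularization balance. We use perturbations which are long and thin in the direction of the flux. Condition (H2) is assumed throughout this section.

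**Lemma 5.1.** *Let $U,Y,P$ be smooth on $\mathbb R^2$, with $\epsilon_l\le U\le\epsilon_u$ and with derivatives of each order $j\ge1$ bounded by $M_j$. Put $a=c(U)$. Assume that $\operatorname{div}(a\nabla Y)=0$ and that $\operatorname{osc}(Y-E\cdot x)\le M_0$ for some vector $E$ with $|E|\ge1/M_0$.*

*Assume further that every $N$-dimensional space of pairs $(\theta,Z)\in C_c^\infty(\mathbb R^2)^2$ solving $\operatorname{div}(a(\nabla Z+\theta\nabla Y))=0$ contains a nonzero pair with*
$$\|Z\|^2+2\int\theta a\nabla Z\cdot\nabla P+R_0(\theta)\ge0.\tag{5.1}$$
*Then $|B_L|^{-1}\int_{B_L}|\nabla U|^2\to0$ as $L\to\infty$, uniformly for given $M_0,M_1,\dots$.*

*Proof.* *Step 1: flux coordinates.* Write $Y+i\tilde Y=H\circ\chi$ as in (F3). By its growth, $H$ is a nonconstant polynomial. For large $t$, the set $\{Y>t\}$ has $\deg H$ components, and $Y$ is unbounded on each of them. Each component therefore meets a half plane $\{E\cdot x>t'\}$ contained in $\{Y>t\}$. Hence $\deg H=1$, and $(Y,\tilde Y)$ is a homeomorphism of the plane.

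At a critical point of a nonconstant solution with smooth coefficients, this map has local degree at least two [13]. Thus $\nabla Y\ne0$. Modulo constants, the pairs $(a,Y)$ satisfying the equation and the given bounds form a translation invariant set which is compact in $C^\infty_{\rm loc}$. So $|\nabla Y|\ge1/C$.

Consequently $(t,s)=(Y,\tilde Y)$ are global bi-Lipschitz coordinates with bounded derivatives of all orders. In them the constraint reads
$$(Z_t+\theta)_t+(a^2Z_s)_s=0.$$
It is satisfied if $a^2Z_s=\Psi_t$ and $\theta=-Z_t-\Psi_s$ for some function $\Psi$.

*Step 2: test functions.* Choose $\varphi_0,\varphi_1\in C_c^\infty(-1,2)$ with $\varphi_0'=1$ and $\varphi_1=0$ on $[0,1]$, and with $0\le\varphi_1\not\equiv0$. Choose $\psi\in C_c^\infty(-\frac12,\frac32)$ with $\psi=1$ on $[0,1]$. For an integer $n$ and large $b$, consider the cells
$$\mathcal Q_i=[2ib^3,(2i+1)b^3]\times[0,b],\qquad i=1,\dots,n.$$
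Given numbers $\gamma_i$ with $\max|\gamma_i|=1$, define
$$\zeta_0(t)=\sum_i\gamma_i\psi(t/b^3-2i),\qquad m_j(t)=\int a^{-2}\varphi_j(s/b)\,ds,\qquad\zeta_1(t)=-\int_{-\infty}^t\zeta_0'\frac{m_0}{m_1}.$$
One linear condition on $(\gamma_i)$ makes $\zeta_1$ compactly supported. Put
$$\Psi=b\big(\zeta_0(t)\varphi_0(s/b)+\zeta_1(t)\varphi_1(s/b)\big),\qquad Z=\int_{-\infty}^sa^{-2}\Psi_t,\qquad\theta=-Z_t-\Psi_s.$$
Since $\zeta_0'm_0+\zeta_1'm_1=0$, the pair $(\theta,Z)$ has compact support, of area at most $Cnb^4$.

The quotient $m_0/m_1$ and its derivatives are bounded. Hence the first three derivatives of $\zeta_0$ and $\zeta_1$ are $O(b^{-3})$, and $|\zeta_1|\le Cn$. It follows that
$$|Z|+|\nabla Z|+|\nabla^2Z|\le\frac Cb,\qquad|\theta|\le Cn,\qquad|\nabla\theta|\le\frac{Cn}b,\qquad\theta=-\gamma_i+O(b^{-1})\ \text{ on }\mathcal Q_i.$$
In particular, the linear map $(\gamma_i)\mapsto\theta$ is injective for large $b$.

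*Step 3: averaging.* By (H2) and Young's inequality,
$$R_0(\theta)\le-C^{-1}\int\theta^2|\nabla U|^2+C\int|\nabla\theta|^2.$$
If one of the above pairs satisfies (5.1), then $\int\theta^2|\nabla U|^2\le Cn^3b^3$. The mean of $|\nabla U|^2$ over a cell with $|\gamma_i|=1$ is then at most $Cn^3/b$.

Any $N+1$ indices provide an $N$-dimensional space of admissible pairs. So this bound holds on all but at most $N$ cells. The mean of $|\nabla U|^2$ over $\bigcup_i\mathcal Q_i$ is therefore at most $C(N/n+n^3/b)$. The same is true for every translate of this set in the $(t,s)$-plane. Averaging over translates gives the same bound, with a larger $C$, on all sufficiently large discs. It remains to choose first $n$ and then $b$ large. □

*Proof of Theorem 2.3.* Let $S\subset\mathcal O$ be compact, and let $x_k\in S$ be arbitrary. Rescale at $x_k$ with $\ell_k=\alpha_k^{1/4}$ and $\mu_k=\ell_k^2$, so that $\beta_k=1$.

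Apply (4.9) on a compact neighborhood of $S$. Then $D_k$ is bounded, and $\nabla Y_k,\nabla P_k$ are bounded in $L^2$ on all unit discs in a region exhausting the plane. The rescaled noise has $L^2$-norm at most $\delta_k/\sqrt{\alpha_k}\to0$. By the interior version of (F1), the gradients are bounded in $L^r$ on unit discs, for some $r>2$. By (4.1), $U_k$ is then bounded in $W^{2,r/2}$ on such discs.

A subsequence of $U_k$ therefore converges locally uniformly and in $H^1_{\rm loc}$ to a uniformly Hölder continuous $U$. Together with weak limits $Y,P$, it solves
$$\operatorname{div}(a\nabla Y)=0,\qquad-\operatorname{div}(a\nabla P)=D,\qquad\Delta U=c'(U)\nabla Y\cdot\nabla P\quad\text{in }\mathbb R^2.$$
Here $D=E\cdot x-Y+\text{const}$ is bounded and $e_0\le|E|\le C$. Schauder estimates bound all derivatives, independently of the choice of $x_k$.

The relations (4.2)–(4.3) pass to the limit as in Step 2 of the proof of Proposition 4.1. A decaying finite energy solution $Z$ is determined by $\theta$, so the last hypothesis of Lemma 5.1 holds.

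Given $\varepsilon>0$, that lemma provides $L$ such that, for large $k$, the mean of $\sqrt{\alpha_k}|\nabla u_k|^2$ over every disc $B_{L\ell_k}(x)$, $x\in S$, is at most $\varepsilon$. A covering of $S$ gives
$$\alpha_k^{1/4}\|\nabla u_k\|_{L^2(S)}\to0.$$
By (B.1) and Theorem 2.2, $\nabla y_k\to\nabla y^\dagger$ in $L^2_{\rm loc}(\mathcal O)$. The uniform $L^r$-bound extends this convergence to $L^2(\mathcal I^\dagger)$.

Testing the state equation with $\min(y_k,\varepsilon)$ gives $\int_{\{y_k<\varepsilon\}}|\nabla y_k|^2\le C\varepsilon$. Since $y_k\to y^\dagger$ uniformly, this takes care of $\{y^\dagger=0\}$. Hence $y_k\to y^\dagger$ in $H_0^1(\Omega)$.

Finally, let $\bar a$ be a weak-$*$ accumulation point of $c(u_k)$. Put $\varrho=1-\bar a/a^\dagger$ and $\sigma=a^\dagger\nabla y^\dagger$. Strong convergence of the gradients yields $\operatorname{div}(\varrho\sigma)=0$ in $\mathcal I^\dagger$. Since
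$$a^\dagger\Delta y^\dagger=-f-\nabla a^\dagger\cdot\nabla y^\dagger\in L^2_{\rm loc}(\mathcal I^\dagger),$$
we have $\sigma\in H^1_{\rm loc}(\mathcal I^\dagger)^2$. For fields in $W^{1,1}_{\rm loc}$ and bounded $\varrho$, the equation $\operatorname{div}(\varrho\sigma)=0$ implies $\operatorname{div}(|\varrho|\sigma)=0$; this is the renormalization theorem of DiPerna and Lions [8].

The function $(y^\dagger-\tau)^+$ has compact support in $\mathcal I^\dagger$ because $\Gamma=\partial\Omega$. Testing with it and letting $\tau\to0$ gives $\int|\varrho|a^\dagger|\nabla y^\dagger|^2=0$. Thus $\bar a=a^\dagger$ a.e. in $\mathcal I^\dagger$. □

## 6. Examples.

### Example 1. Interior minimizers exist.

Suppose that $u^\dagger$ stays away from the bounds and that, for some $s>0$,
$$|(u^\dagger,h)_{H^1}|\le C\Big(\int|h||\nabla y^\dagger|^2\Big)^s\qquad\text{whenever }\|h\|_{H^1}\le1.\tag{6.1}$$
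We show that all global minimizers are interior if $\delta\le\alpha$ and $\alpha$ is small.

The inequality $J(u)\le J(u^\dagger)$ implies
$$\|y-y_m\|^2+\alpha\|u-u^\dagger\|_{H^1}^2\le\delta^2+2\alpha(u^\dagger,u^\dagger-u)_{H^1}.$$
It first gives $\|u\|_{H^1}\le C$ and $\|y-y^\dagger\|\le C\sqrt\alpha$. The Hölder bound in (F1), Lemma B.1 and (6.1) then give $\|u-u^\dagger\|_{H^1}\le C\alpha^{s'}$ for some $s'>0$.

By (F1), the state depends Lipschitz continuously on $u\in L^q$, where $1/q=1/2-1/r$. For $t>\operatorname{ess\,sup}u^\dagger$ put $v=(u-t)^+$ and $m(t)=|\{u>t\}|^{1/(4q)}$. From $J(u)\le J(u-v)$ we get
$$\alpha\|v\|_{H^1}^2\le C\|v\|_{L^q}\le Cm(t)^2\|v\|_{H^1}.$$
Hence $(t'-t)m(t')\le C\alpha^{-1}m(t)^2$ for $t'>t$. Stampacchia's iteration [17] yields $u\le t+C\alpha^{-1}m(t)$. For fixed $t$ we have $m(t)=o(\alpha)$, because $H^1$ embeds into every Lebesgue space with finite exponent. The lower bound is treated in the same way.

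For instance, let $\Omega=B_1$ and $\Gamma=\partial\Omega$, with $f=1$ on $B_{1/4}$ and $f=-1$ elsewhere. Let $u^\dagger$ solve $-\Delta u^\dagger+u^\dagger=w$ with Neumann conditions. Here $w\ge0$ is nonzero, smooth, radial and supported in $\{1/8<|x|<1/4\}$. Choose the bounds strictly outside the range of $u^\dagger$. Then $\mathcal I^\dagger=B_{1/\sqrt8}$ and $\nabla y^\dagger\ne0$ on $\operatorname{supp}w$, so (6.1) holds.

### Example 2. Active bounds can produce spurious minimizers.

Consider a network with nodes $0,1,2$, sources $(f_0,f_1,f_2)=(1,5,1)$ and a grounded node $*$. The conductances satisfy
$$\gamma_{01},\gamma_{12}\in[\tfrac12,2],\qquad\gamma_{02},\gamma_{1*},\gamma_{2*}\in[1,4].$$
Let $\mathcal S\subset\mathbb R^3$ be the set of attainable potentials. If the last three conductances equal $1$ and $(\gamma_{01},\gamma_{12})=(s,t)$, then
$$v_0=4-\frac{(s-1)(t-1)}{2st+3s+2t+1}.$$
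The corner $(s,t)=(2,\frac12)$ gives $v^*=(4.05,\,4.15,\,2.85)$. The corner $(\frac12,2)$ gives the larger value $v_0=4+\frac1{17}$.

Nevertheless, the first corner is a strict local maximizer of $v_0$ in the five-dimensional box. The signs of the derivatives in $s$ and $t$ follow from the formula. For the other edges, use $\partial v_0/\partial\gamma_{ij}=-(v_i-v_j)(\mathcal G_i-\mathcal G_j)<0$, where $\mathcal G$ is the Green function with pole $0$.

The conductances producing $v^*$ form a convex set, which must therefore be this corner alone. By compactness, $v^*$ is a strict local maximizer of $v_0$ on $\mathcal S$. Choose interior conductances whose potential $v^\dagger$ has $v_0^\dagger>v_0^*$. Put $\Phi(v)=\frac12\sum_im_i(v_i-v_i^\dagger)^2$ with $m_0=1$. For a small closed ball $\mathcal N$ around $v^*$ and sufficiently small $m_1,m_2>0$,
$$\min_{\mathcal N}\Phi>0,\qquad\Phi(v^*)<\min_{\mathcal S\cap\partial\mathcal N}\Phi.\tag{6.2}$$

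We realize the network by polygons $\Omega_i$ of area $m_i$ and straight channels of length $l_e$ and width $\varepsilon l_e\underline\gamma_e$. Here $\underline\gamma_e$ is the lower bound for the edge $e$. The set $\Gamma$ consists of the free ends of the two channels leading to the ground. Let $f=\varepsilon f_i/m_i$ on $\Omega_i$ and $f=\varepsilon$ in the channels. Let $c(u)=u^3$ on $[1,4^{1/3}]$, so that $1\le a\le4$.

Take arbitrary feasible coefficients and let $\varepsilon\to0$. The inequality $\|v\|^2\le C\varepsilon^{-1}\|\nabla v\|^2$ on $V$ gives $\|\nabla y\|^2\le C\varepsilon$. Along a subsequence, $y$ tends to a constant $v_i$ on each $\Omega_i$. By the trace embedding into $L^4$, so do its means over the adjacent channel mouths.

In a channel, the cross-sectional means of $y$ and $a\partial_1y$ converge to a function $v$ and a constant $j$. Testing the equation with $\varphi(x_1)y$ shows that the mean energy density converges weakly to $jv'$. Lower semicontinuity gives $jv'\ge\max(v'^2,j^2/4)$, so $v'$ lies between $j/4$ and $j$. The channel thus acts as a conductance in $[\underline\gamma_e,4\underline\gamma_e]$, equal to $a\underline\gamma_e$ if $a$ is constant on it. Test functions which are constant on the polygons and affine in the channels give Kirchhoff's laws. Hence $(v_i)\in\mathcal S$.

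Choose smooth parameters $u^\dagger$ and $u^*$, constant on the channels, which realize $v^\dagger$ and $v^*$ in the limit. Fix a small $\varepsilon$. Minimize $J$ over the weakly closed set of feasible $u$ whose states have their three polygon means in $\mathcal N$. For all small $\alpha$ and $\delta$, comparison with $u^*$ and (6.2) show that the minimizer has its means in the interior of $\mathcal N$.

It is therefore a local minimizer of (P) whose misfit stays bounded away from zero as $\alpha,\delta\to0$. By Theorem 2.1 it touches the bounds. So the interiority assumption cannot be dropped from that theorem.

Three questions are left open. We do not know whether (H1) is necessary, or whether the coefficients in Theorem 2.3 converge strongly. Nor have we treated loads that depend on $u$, as in the full lubrication model.

## Appendix A. The critical set of a solution.

**Lemma A.1.** *Let $A$ be bounded, measurable and uniformly elliptic, and let $v\in H^1_{\rm loc}$ solve $-\operatorname{div}(A\nabla v)=h\in L^\infty$ in a planar open set. Then $h=0$ a.e. in $\{\nabla v=0\}$.*

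*Proof.* Center all discs at a density point $x_0$ of $\{\nabla v=0\}$ which is also a Lebesgue point of $h$. For $j=1,2$ let $e_j(\rho)=(|B_\rho|^{-1}\int_{B_\rho}|\nabla v|^j)^{1/j}$. By density, $e_1(\rho)=o(1)\,e_2(\rho)$. The inequalities of Caccioppoli and Sobolev–Poincaré give, for small $\rho$,
$$e_2(\rho)\le Ce_1(2\rho)+C\rho\le\tfrac14e_2(2\rho)+C\rho.$$
Iteration yields $e_2(\rho)=O(\rho)$, and so $e_1(\rho)=o(\rho)$. Testing the equation with a cutoff function on $B_\rho$ gives $|h(x_0)|\le Ce_1(\rho)/\rho+o(1)\to0$. □

## Appendix B. Two stability estimates.

The second estimate below adapts an argument of Alessandrini [2]; see also [5].

**Lemma B.1.** *Let $u\in U_{\rm ad}$ and $w=y(u)-y^\dagger$. For $\eta\in C^1(\bar\Omega)$ with support $S$,*
$$\|\eta\nabla w\|^2\le C_\eta\big(1+\|\nabla u\|_{L^2(S)}\big)\|w\|_{L^\infty(S)}.\tag{B.1}$$
*Moreover,*
$$\int|c(u)-a^\dagger||\nabla y^\dagger|^2\le C\big((1+\|\nabla u\|)\|\nabla w\|\big)^{1/2}.\tag{B.2}$$

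*Proof.* Put $a=c(u)$, $\varrho=1-a/a^\dagger\in\mathcal X$ and $\sigma=a^\dagger\nabla y^\dagger$. Subtracting the state equations gives
$$(\varrho\sigma,\nabla v)=(a\nabla w,\nabla v)+(\lambda^\dagger-\lambda,v)\quad\forall v\in V.\tag{B.3}$$
For bounded $v$ the left side equals $(f+\lambda^\dagger,\varrho v)-(v\sigma,\nabla\varrho)$. The choice $v=\eta^2w$ yields (B.1).

Next take $v=y^\dagger\varrho/\varrho_\varepsilon$, where $\varrho_\varepsilon=(\varrho^2+\varepsilon^2)^{1/2}$ and $0<\varepsilon\le1$. The left side of (B.3) becomes
$$\int a^\dagger|\nabla y^\dagger|^2\frac{\varrho^2}{\varrho_\varepsilon}-\int y^\dagger\sigma\cdot\nabla\frac{\varepsilon^2}{\varrho_\varepsilon}.$$
The second integral is $O(\varepsilon)$, by the state equation for $y^\dagger$ and $\varepsilon^2/\varrho_\varepsilon\le\varepsilon$. The right side of (B.3) is at most $C\varepsilon^{-1}(1+\|\nabla u\|)\|\nabla w\|$. Optimizing in $\varepsilon$ gives (B.2). □
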